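# Extremal Schmidt Rank of Unique Ground States in Nearest-Neighbor Frustration Free Qudit Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain of $n$ qudits of dimension $d$ with a generic rank-one projector on every bond has $D_n$ ground states, where $D_0=1$, $D_1=d$ and $D_{n+1}=dD_n-D_{n-1}$. We show that this number also solves an extremal problem. Let $d\ge3$ and $N\ge 2n+1$. Consider all frustration free open chains of $N$ qudits with nearest-neighbor, position dependent interactions and a unique ground state. The largest possible Schmidt rank between the first $n$ sites and the rest is exactly $D_n$. For spin 1 this is the Fibonacci number $F_{2n+2}$, and it is attained by changing three bonds of the ferromagnetic biquadratic chain. A second construction, also not translation invariant, gives a frustration free spin-1 chain whose unique ground state has volume law entanglement entropy. Spin 1 is the smallest spin for which this is possible with two-body terms.

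## 1. Motivation

Part II of Movassagh's thesis [1] studies two kinds of frustration free (FF) chains. The first kind is generic. With a random projector of rank $r\le d^2/4$ on each bond, the number of ground states obeys the recursion $D_{n+1}=dD_n-rD_{n-1}$ [1, Ch. 4], [2].

The second kind is designed to have a single, highly entangled ground state. On $2n$ sites, the Motzkin chain ($d=3$) has Schmidt rank $n+1$ at the central cut, and Bravyi's mirror symmetric chain ($d=4$) has Schmidt rank $2^{n+1}-1$ [1, Ch. 6].

Can the whole degeneracy of a generic chain be turned into entanglement of a unique ground state? Could a carefully designed chain do better still? We show that for $r=1$ and $d\ge 3$ the first answer is yes, and that no nearest-neighbor FF chain, whatever its ranks, does better.

*Main results.* We consider open chains of $N$ qudits with

$$H=\sum_{j=1}^{N-1}P_{j,j+1},\tag{1}$$

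where $P_{j,j+1}$ is a projector on $\mathbb C^d\otimes\mathbb C^d$ that may depend on $j$. The chain is FF if $\ker H\neq0$. Only the kernels of the local terms matter. Hence Eq. (1) covers all positive semidefinite bond terms, and one-site terms can be absorbed into a neighboring bond.

Let $\chi_n$ and $S_n$ be the Schmidt rank and the entanglement entropy between the first $n$ sites and the rest. Throughout, $d\ge3$ and

$$\lambda=\frac{d+\sqrt{d^2-4}}2,\qquad D_n=\frac{\lambda^{n+1}-\lambda^{-n-1}}{\lambda-\lambda^{-1}}.$$

Thus $\lambda+\lambda^{-1}=d$ and $d-1<\lambda<d$. The sequence $D_n$ is increasing, and it solves the recursion above with $r=1$, $D_0=1$, $D_1=d$.

**Theorem 1 (The Extremal Rank Theorem).** *Let $d\ge3$ and $1\le n<N$.*

*(a) If $H$ is FF and has a unique ground state, then $\chi_n\le D_n$.*

*(b) If $N\ge2n+1$, there is a FF Hamiltonian (1) whose unique ground state has $\chi_n=D_n$.*

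*(c) Let $n\ge2$ and $N=2n+1$. On each bond $(j,j+1)$ with $j\notin\{n,n+1,2n\}$, prescribe a rank-one projector onto any vector of Schmidt rank $d$. The remaining three projectors can be chosen so that $H$ is FF and has a unique ground state, with $\chi_n=D_n$.*

For $d=3$ the extremal values are $3,8,21,55,\dots$, that is, $D_n=F_{2n+2}$. Part (c) applies to generic rank-one projectors. It also applies to the spin-1 singlet projector $\frac13[(\mathbf S_j\cdot\mathbf S_{j+1})^2-1]$, which defines the ferromagnetic biquadratic chain.

Comment: By reflection, Theorem 1 gives the exact maximum at every cut except the central cut of an even chain. For $N=2n\ge4$ the maximum lies between $D_{n-1}$ and $D_n$, which differ by a factor of less than $d$. For the lower bound, pin the first site and apply (b) to the other $2n-1$ sites.

A large Schmidt rank need not mean a large entropy. We treat the entropy with a separate and simpler model.

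**Theorem 2 (The Volume Law Theorem).** *For $d\ge3$ and $\epsilon>0$ there is a nearest-neighbor FF chain of $2n$ qudits whose unique ground state has*

$$\chi_n=(d-1)^n,\qquad S_n\ge n\left[\log_2(d-1)-2\log_2(1+\epsilon^2)\right].$$

*Its local terms do not depend on $n$. They do not depend on position either, except at the central bond and the two end sites.*

For $d=3$ and $\epsilon=1/2$ this gives $S_n\ge0.35\,n$. Bravyi, Caha, Movassagh, Nagaj and Shor asked how entangled FF spin-1 chains can be, and raised the possibility that their Schmidt rank is always polynomial [3], [1, Ch. 7]. Both theorems rule this out when the interactions may depend on position. We do not settle the translation invariant version of their question.

The main work is in parts (b) and (c) of Theorem 1. First, we fold the chain and write a matrix product state that visits its two arms alternately. Secondly, we show that a rank condition on the matrices keeps the degeneracy bounded as the arms grow, and we remove the remaining degeneracy with one extra site. Finally, we compute the Schmidt rank by following a dimension expansion inequality along the chain. The matrices are constructed in the Supplementary Material.

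*Previous work.* Chen et al. [4] proved that a two-body FF Hamiltonian on qubits always has a ground state that is a product of one- and two-qubit states. So for $d=2$ a unique ground state of Eq. (1) has $\chi_n\le2$: two qubits that are not neighbors cannot be entangled with each other in it, by Lemma 1 below. With frustration, qubit chains can obey a volume law [5].

Gottesman and Hastings [6] and Irani [7] obtained linear entropy with $d=9$ and $d=21$. Anshu et al. [8] recently obtained it in FF chains with a gap of order $n^{-2}$. The colored Motzkin chain has exponential Schmidt rank [9], and its area weighted deformation obeys a volume law [10]. Both need $d\ge5$.

The closest results in low dimension are Bravyi's $d=4$ model [1, Sec. 6.2] and the pair-flip model of Caha and Nagaj [11]. The latter has a qutrit ground state with exponential Schmidt rank and entropy of order $\sqrt n$. Its ground space is degenerate, and the term proposed in [11] to select that state introduces frustration. The model of Theorem 2 is a modification of Bravyi's.

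The count $D_n$ itself is well known. It is the case $r=1$ of [2], and it is the degeneracy of the ferromagnetic Temperley–Lieb chain [12, 13]. We are not aware of an earlier result identifying it as the extremal Schmidt rank.

## 2. Schmidt Rank: Upper Bound

We first show that uniqueness forces an entangled constraint on every bond that carries entanglement.

**Lemma 1.** *Suppose $H$ is FF with a unique ground state and $\chi_j\ge2$. Then the range of $P_{j,j+1}$ contains an entangled vector.*

*Proof.* A subspace consisting only of product vectors has the form $a\otimes E$ or $E\otimes a$. So if the claim fails, then $P_{j,j+1}=\Pi\otimes\Pi'$ for one-site projectors $\Pi,\Pi'$.

Let $\mathcal L$ and $\mathcal R$ be the zero energy spaces of the sites $1,\dots,j$ and $j+1,\dots,N$. Then $\ker H$ is the kernel of $\Pi\otimes\Pi'$ on $\mathcal L\otimes\mathcal R$, which is

$$(\mathcal L\cap\ker \Pi)\otimes\mathcal R+\mathcal L\otimes(\mathcal R\cap\ker \Pi').$$

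This space is spanned by states that are products across the bond. It is one-dimensional, so $\chi_j=1$. ∎

The next lemma is the degeneracy count for rank-one projectors. Its proof is the standard argument that a one-relator quadratic algebra has no linear zero divisors (compare [14]). We include it because we need arbitrary entangled vectors that vary from bond to bond.

**Lemma 2.** *Let $v_1,\dots,v_{m-1}\in\mathbb C^d\otimes\mathbb C^d$ be entangled. The chain of $m$ sites with the projector onto $v_j$ on the bond $(j,j+1)$ has exactly $D_m$ independent zero energy states.*

*Proof.* Let $A_m$ be the quotient of $(\mathbb C^d)^{\otimes m}$ by the sum of the ranges of the projectors, with $A_0=\mathbb C$ and $A_1=\mathbb C^d$. We need $\dim A_m=D_m$.

For $u\in A_{m-1}$ and $a\in\mathbb C^d$, write $ua\in A_m$ for the class of $u\otimes a$. If $v_m=\sum_la_l\otimes e_l$, then

$$A_{m+1}=(A_m\otimes\mathbb C^d)/\rho(A_{m-1}),\qquad \rho(u)=\sum_l ua_l\otimes e_l .$$

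We prove by induction that $u\mapsto ua$ is injective from $A_{m-1}$ to $A_m$ for every $a\ne0$. This is clear for $m=1$. If it holds for $m$, then $\rho$ is injective, and so

$$\dim A_{m+1}=d\dim A_m-\dim A_{m-1}.$$

Now let $w\in A_m$ and $c\neq0$ satisfy $wc=0$, so that $w\otimes c=\rho(u)$ for some $u$. Since $v_m$ is entangled, there is a linear functional $\theta$ with $\theta(c)=0$ and $a=(\mathbb I\otimes\theta)v_m\ne0$. Applying $\mathbb I\otimes\theta$ to $w\otimes c=\rho(u)$ gives $ua=0$. Hence $u=0$ and $w=0$. ∎

*Proof of Theorem 1(a).* Set $\chi_0=1$, and let $\ell$ be the largest integer in $\{0,\dots,n-1\}$ with $\chi_\ell=1$. The first $\ell$ sites factor out of the ground state.

By Lemma 1, the range of $P_{j,j+1}$ contains an entangled vector $v_j$ for every $\ell<j<n$. The left Schmidt vectors of the remaining factor live on the sites $\ell+1,\dots,n$, and they are annihilated by the projectors onto these $v_j$. Lemma 2 gives $\chi_n\le D_{n-\ell}\le D_n$. ∎

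## 3. Quantum 2-SAT for Folded Matrix Product States

### 3.1 Zigzag sequences

If a matrix product visits the two arms of a folded chain alternately, neighboring sites are two steps apart in the product. This leads to the following notion.

**Definition.** A *zigzag sequence* is a family of $k\times k$ matrices $z_i^{(t)}$, with $t\in\mathbb Z$ and $1\le i\le d$, that satisfies the following for every $t$.

- **(Z1)** $\dim\sum_iz_i^{(t)}E\ge\dim E$ for every subspace $E\subseteq\mathbb C^k$.
- **(Z2)** $\sum_iz_i^{(t+1)}z_j^{(t)}z_i^{(t-1)}=0$ for every $j$.
- **(Z3)** The following operator on $(\mathbb C^k)^d$ has rank $(d-1)k$:
$$\Theta_t:\ (u_i)_i\longmapsto\Big(\sum_iz_i^{(t+1)}z_j^{(t)}u_i\Big)_j .$$

By (Z1), the matrices $z_1^{(t)},\dots,z_d^{(t)}$ have no common null vector and their ranges span $\mathbb C^k$. It follows that

$$\ker\Theta_t=\big\{(z_i^{(t-1)}u)_i:u\in\mathbb C^k\big\},\qquad \operatorname{im}\Theta_t=\Big\{(v_j)_j:\sum_jz_j^{(t+2)}v_j=0\Big\}.\tag{2}$$

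Indeed, (Z2) gives one inclusion in each case, and (Z3) shows that the dimensions agree. The dual form of the second equality says that, for row vectors $b_1,\dots,b_d$,

$$\sum_jb_j\,z_i^{(t+1)}z_j^{(t)}=0\ \text{ for all }i\iff b_j=b\,z_j^{(t+2)}\ \text{ for some row }b\text{ and all }j.\tag{3}$$

In the Supplementary Material we prove the following.

**Lemma 3.** *For every $d\ge3$ there is a zigzag sequence with $k\le d$ and $k^2\ge2d-1$ that has two further properties.*

- **(Z4)** *For odd $t$, the matrices $z_i=z_i^{(t)}$ are invertible and linearly independent. The matrices $z_1^{-1}z_i$ generate the full matrix algebra $M_k$. Only scalar matrices $B$ satisfy $\operatorname{span}(z_i)\,B\subseteq\operatorname{span}(z_i)$.*
- **(Z5)** *For $t\equiv0\pmod4$, if $z_i^{(t)}B=B'z_i^{(t)}$ for all $i$, then $B$ is scalar.*

Fix $n\ge2$. Shifting $t$ by two preserves (Z1)–(Z4), so from now on we assume that the conclusion of (Z5) holds at $t=2n$.

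### 3.2 Hamiltonian

Label the $2n+1$ sites, from left to right, by

$$2n-1,\ \dots,\ 5,\ 3,\ 1,\quad 0,\quad 2,\ 4,\ \dots,\ 2n-2,\quad *.$$

The first $n$ sites of the chain are those with odd labels. The sites $0$ and $*$ carry $\mathbb C^k$ and all others carry $\mathbb C^d$. If $k<d$, we embed $\mathbb C^k$ in $\mathbb C^d$ and forbid its complement by one-site terms, which we absorb into Constraints 1 and 4 below.

We write a state as a $k\times k$ matrix $\psi(i_1,\dots,i_{2n-1})$. Here $i_t$ is the state of site $t$, the column index is the state of site $0$, and the row index is the state of site $*$. Define $\Psi_0=\mathbb I$ and

$$\Psi_m(i_1,\dots,i_m)=z^{(m)}_{i_m}\cdots z^{(2)}_{i_2}z^{(1)}_{i_1}.\tag{4}$$

We impose the following constraints, for all values of the indices not displayed.

**Constraint 1** (sites $1$ and $0$): $\psi(i_1,\dots)=B\,z^{(1)}_{i_1}$ for a matrix $B$ that does not depend on $i_1$.

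**Constraint 2** (sites $0$ and $2$): $\sum_j\psi(\dots,i_2=j,\dots)\,z_j^{(0)}=0$.

**Constraint 3** (sites $t$ and $t+2$, for $1\le t\le2n-3$): $\sum_j\psi(\dots,i_t=j,\dots,i_{t+2}=j,\dots)=0$.

**Constraint 4** (sites $2n-2$ and $*$): $\sum_jz_j^{(2n)}\,\psi(\dots,i_{2n-2}=j,\dots)=0$.

Each constraint confines two neighboring sites to a subspace. Let $H$ be the sum of the projectors onto the orthogonal complements. Constraint 3 gives the rank-one projector onto $\sum_j|jj\rangle$. Constraints 1, 2 and 4 occupy the bonds numbered $n$, $n+1$ and $2n$ from the left.

**Lemma 4.** *$H$ is FF and $\Psi_{2n-1}$ is its unique ground state.*

*Proof.* A state of the sites $0,1,\dots,m$ is a function of $i_1,\dots,i_m$ whose values are row vectors. We claim that, for $1\le m\le2n-1$, the solutions of the constraints supported on these sites are exactly the states $b\Psi_m$, where $b$ is a row vector. Note that $b\Psi_m=0$ implies $b=0$, by (Z1).

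For $m=1$ the claim is Constraint 1. Assume it for some $m\le 2n-2$. A state of the sites $0,\dots,m+1$ that obeys the old constraints has the form $b_{i_{m+1}}\Psi_m$. There is one new constraint, and it is equivalent to

$$\sum_jb_j\,z_i^{(m)}z_j^{(m-1)}=0\quad\text{for all }i.$$

For $m=1$ this is Constraint 2. For $m\ge2$ it is Constraint 3 with $t=m-1$, after cancelling $\Psi_{m-2}$. By Eq. (3) it says that $b_j=bz_j^{(m+1)}$, which proves the claim.

Now add the site $*$. The solutions of Constraints 1–3 are the states $B\Psi_{2n-1}$ with $B\in M_k$. After cancelling $\Psi_{2n-3}$, Constraint 4 reads

$$\sum_j\big(z_j^{(2n)}B\big)\,z_i^{(2n-1)}z_j^{(2n-2)}=0\quad\text{for all }i.$$

Apply Eq. (3) to each row. The condition holds exactly when $z_j^{(2n)}B=B'z_j^{(2n)}$ for some $B'$ and all $j$. By (Z5), this happens exactly when $B$ is scalar. ∎

Comment: The induction is a folded version of the intersection argument for parent Hamiltonians [15]. The site $*$ plays the role of the extra end spins that make the open AKLT ground state unique. The difference is that every step of the product (4) after the first crosses the physical cut. The bond dimension $k$ therefore does not bound the Schmidt rank.

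## 4. Schmidt Rank of the Folded State

### 4.1 Expanding modules

A *module* $U$ is a pair of finite dimensional spaces $U_0,U_1$ with linear maps $g_1,\dots,g_d:U_0\to U_1$. We extend it to all degrees by setting, for $b\ge1$,

$$U_{b+1}=U_b^{\,d}\big/\{(g_iu)_i:u\in U_{b-1}\},$$

where $g_i:U_b\to U_{b+1}$ is induced by the inclusion of the $i$-th summand. This is the reflection functor of Bernstein, Gelfand and Ponomarev [16] for the quiver with $d$ parallel arrows. It corresponds to adding one site and imposing Constraint 3.

A *morphism* $\varphi:U'\to U$ is a pair of linear maps $\varphi_0,\varphi_1$ with $\varphi_1g_i=g_i\varphi_0$. It induces maps $\varphi_b:U'_b\to U_b$ that commute with the $g_i$.

**Definition.** $U$ is *expanding* if $\dim\sum_ig_iE\ge\lambda^{-1}\dim E$ for every subspace $E\subseteq U_0$.

In an expanding module, no nonzero vector of $U_0$ is killed by all the $g_i$.

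**Lemma 5.** *If $(U_0,U_1)$ is expanding, so is $(U_1,U_2)$. Consequently $\dim U_{b+1}=d\dim U_b-\dim U_{b-1}$ for all $b\ge1$.*

*Proof.* Let $E\subseteq U_1$ and $E_0=\{u\in U_0:g_iu\in E\text{ for all }i\}$. Expansion gives $\dim E_0\le\lambda\dim E$. The space $\sum_ig_iE$ is the quotient of $E^d$ by a copy of $E_0$. Its dimension is therefore at least

$$(d-\lambda)\dim E=\lambda^{-1}\dim E.$$

By induction, $u\mapsto(g_iu)_i$ is injective in every degree, which gives the recursion. ∎

**Lemma 6.** *Let $\varphi:U'\to U$ be a morphism with $\varphi_0$ and $\varphi_1$ injective. Suppose that the quotient module $Q=(U_0/\varphi_0U_0',\ U_1/\varphi_1U_1')$ is expanding. Then every $\varphi_b$ is injective.*

*Proof.* Suppose that the class of $(a_i)_i\in(U_1')^d$ lies in $\ker\varphi_2$. Then there is $u\in U_0$ with $\varphi_1a_i=g_iu$ for all $i$. The class of $u$ in $Q_0$ is killed by every $g_i$, so it is zero. Thus $u=\varphi_0a$ for some $a$, and $a_i=g_ia$. Hence $(a_i)_i$ is zero in $U_2'$, and $\varphi_2$ is injective.

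From the definitions, $U_2/\varphi_2U_2'=Q_2$. The module $(Q_1,Q_2)$ is expanding by Lemma 5. So $(\varphi_1,\varphi_2)$ satisfies the same hypotheses, and the lemma follows by induction. ∎

### 4.2 Counting the Schmidt vectors

**Lemma 7.** *The state $\Psi_{2n-1}$ has $\chi_n=D_n$.*

*Proof.* Let $A$ be the module with $A_0=\mathbb C$, $A_1=\mathbb C^d$ and $g_i1=e_i$. It is expanding, so $\dim A_n=D_n$ by Lemma 5. Let $U^t$ be the module with $U_0^t=U_1^t=\mathbb C^k$ and $g_i=z_i^{(t)}$. We embed $A_n$ into the Hilbert space on the right of the cut.

*Step 1: $A_n$ embeds in $(U_n^1)^k$.* Write $z_i=z_i^{(1)}$. Identify $(U^1)^k$ with $(M_k,M_k)$, where $g_i$ is left multiplication by $z_i$. The assignment $1\mapsto\mathbb I$, $e_i\mapsto z_i$ is a morphism from $A$. It is injective in degrees $0$ and $1$ by (Z4).

By Lemma 6 it suffices to show that the quotient is expanding. Let $E\subseteq M_k$ contain $\mathbb I$, and put $s=\dim E-1$ and $\sigma=\dim\sum_iz_iE$. We need

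$$\sigma-d\ge s/\lambda.$$

This is trivial for $s=0$. There are three other cases.

- If $1\le s\le d-1$, then $E$ contains a nonscalar matrix. By (Z4), $\sigma\ge d+1$, while $s/\lambda<1$.
- If $s\ge d$ and $E\ne M_k$, then $\sigma\ge s+2$. Otherwise $z_iE=z_1E$ for all $i$, and by (Z4) $E$ would be a left ideal containing $\mathbb I$. The inequality follows from $s(1-\lambda^{-1})\ge d-d/\lambda>d-2$.
- If $E=M_k$, then $\sigma=s+1$ and $s=k^2-1\ge2d-2$. The inequality follows from $s(1-\lambda^{-1})\ge s/2\ge d-1$.

*Step 2: $U^t_{b+1}$ embeds in $(U_b^{t+2})^d$ for all $b\ge0$.* By Eq. (2), $U_2^t=(\mathbb C^k)^d/\ker\Theta_{t+1}$. Define

$$\varphi_0:U_1^t\to(U_0^{t+2})^d,\qquad u\mapsto\big(z_j^{(t+1)}u\big)_j,$$

and let $\varphi_1:U_2^t\to(U_1^{t+2})^d$ be induced by $\Theta_{t+1}$. Both maps are injective. They form a morphism from $(U_1^t,U_2^t)$ to $(U^{t+2})^d$, because

$$\varphi_1(g_iu)=\big(z_i^{(t+2)}z_j^{(t+1)}u\big)_j=g_i(\varphi_0u).$$

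We compute the quotient $Q$ from Eq. (2). The image of $\varphi_0$ is $\ker\Theta_{t+2}$, so $\Theta_{t+2}$ identifies $Q_0$ with

$$\Big\{(v_i)_i\in(\mathbb C^k)^d:\ \sum_iz_i^{(t+4)}v_i=0\Big\}.$$

The map $(u_j)_j\mapsto\sum_jz_j^{(t+3)}u_j$ identifies $Q_1$ with $\mathbb C^k$. Then $g_i$ sends the class of $(u_j)_j$ to $\sum_jz_j^{(t+3)}z_i^{(t+2)}u_j$, which is the $i$-th component of $\Theta_{t+2}(u_j)_j$. So under these identifications, $g_i$ is the $i$-th coordinate projection.

Let $E\subseteq Q_0$ and $E'=\sum_ig_iE$. Then $E$ lies in the kernel of $(v_i)_i\mapsto\sum_iz_i^{(t+4)}v_i$ restricted to $(E')^d$. By (Z1), this restriction has rank at least $\dim E'$. Hence

$$\dim E\le(d-1)\dim E'\le\lambda\dim E'.$$

Thus $Q$ is expanding and Lemma 6 applies.

*Step 3: composition.* Apply Step 1, and then apply Step 2 with $t=1,3,\dots,2n-3$. This gives an injective map

$$A_n\to(U_n^1)^k\to(U^3_{n-1})^{kd}\to\cdots\to(U_1^{2n-1})^{kd^{n-1}}=M_k^{\,d^{n-1}}.$$

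The space $A_n$ is spanned by the words $g_{i_{2n-1}}\cdots g_{i_3}g_{i_1}1$. The first arrow replaces $g_{i_1}1$ by $z^{(1)}_{i_1}$. The arrow with index $t$ multiplies the matrix obtained so far by $z^{(t+1)}_{i_{t+1}}$, in the component labeled $i_{t+1}$. After this, $g_{i_{t+2}}$ acts as $z^{(t+2)}_{i_{t+2}}$. The image of the word is therefore

$$\big(\Psi_{2n-1}(i_1,i_2,\dots,i_{2n-1})\big)_{i_2,i_4,\dots,i_{2n-2}}.$$

This is the vector on the right of the cut obtained by fixing the basis state of the first $n$ sites. The span of these vectors has dimension $\chi_n$, so $\chi_n=\dim A_n=D_n$. ∎

*Proof of Theorem 1(b) and (c).* For $n\ge2$ and $N=2n+1$, part (b) is Lemmas 4 and 7. For larger $N$, append sites on the right and pin each of them to a fixed state. For $n=1$, pin the first two sites to a maximally entangled state and the others to fixed states.

For (c) we use invertible one-site operators $G_j$, as in [4]. Replace each $P_{j,j+1}$ by the projector onto $(G_j\otimes G_{j+1})\operatorname{im}P_{j,j+1}$. The new ground space is the image of the old one under $\bigotimes_j(G_j^\dagger)^{-1}$. So uniqueness and Schmidt ranks are preserved.

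Given $G_j$, every vector of Schmidt rank $d$ equals $(G_j\otimes G_{j+1})\sum_i|ii\rangle$ for some invertible $G_{j+1}$. Choosing the $G_j$ from left to right turns the projectors of Constraint 3 into the prescribed ones. ∎

## 5. Quantum 2-SAT for Mirror Symmetric States with Sources

In Bravyi's model [1, Sec. 6.2], particles move through a vacuum and are created in equal pairs at the center. One more species of particle is needed to detect unequal particle numbers in the two halves. We keep his hopping and pair creation rules and drop the extra species. Instead, each end of the chain emits and absorbs particles of one fixed type, so the particle numbers no longer have to agree.

### 5.1 Hamiltonian

Let $L$ and $R$ be the two halves of a chain of $2n$ sites. The alphabet is $\{0,1,\dots,d-1\}$, where $0$ is the vacuum. Below, $a$ and $b$ denote nonzero letters.

**Move 1:** $0a\leftrightarrow a0$, inside $L$ or inside $R$.

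**Move 2:** $00\leftrightarrow aa$, on the central bond.

**Move 3:** $0\leftrightarrow1$, on the first or the last site.

**Forbidden pairs:** $ab$ with $a\ne b$, on the central bond.

Let $H$ be the sum, over the corresponding positions and letters, of the projectors onto

$$|0a\rangle-|a0\rangle,\qquad|00\rangle-\epsilon^2|aa\rangle,\qquad|0\rangle-\epsilon|1\rangle,\qquad|ab\rangle\quad(a\neq b).$$

For a string $s=(s_L,s_R)$, define an infinite word $w(s_L)$ as follows. Read $s_L$ from the center outward, delete the zeros, and append $111\cdots$. Define $w(s_R)$ in the same way. Call $s$ *good* if $w(s_L)=w(s_R)$. Let $\nu(s)$ be the number of zeros in $s$.

**Lemma 8.** *$H$ is FF and its unique ground state is $|\psi\rangle=\sum_{s\ \mathrm{good}}\epsilon^{\nu(s)}|s\rangle$.*

*Proof.* Write a state as $\sum_sf(s)\epsilon^{\nu(s)}|s\rangle$. It has zero energy exactly when $f$ is invariant under the moves and vanishes on strings with a forbidden pair.

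Moves 1 and 3 do not change the two words. Move 2 adds or removes the same first letter in both. So the set of good strings is invariant under the moves. A good string has no forbidden pair, and hence $H|\psi\rangle=0$.

Now start from any string. In each half, repeatedly move the outermost zero to the end of the chain and turn it into a $1$. The result has no zeros, and each half spells the first $n$ letters of its word. All later letters of both words equal $1$.

Next, as long as the two central letters are equal and nonzero, annihilate them and shift the remaining particles to the center. A good string ends at $0^{2n}$. Any other string reaches a forbidden pair. Therefore $f$ is constant on good strings and zero elsewhere. ∎

### 5.2 Entanglement entropy

*Proof of Theorem 2.* The word of a half is determined by its first $n$ letters, and these are arbitrary. So there are $(d-1)^n$ words. Put

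$$|L_w\rangle=\sum_{s_L:\,w(s_L)=w}\epsilon^{\nu(s_L)}|s_L\rangle,$$

and define $|R_w\rangle$ likewise. Different words give orthogonal vectors. Hence $|\psi\rangle=\sum_w|L_w\rangle\otimes|R_w\rangle$ is a Schmidt decomposition up to normalization, and $\chi_n=(d-1)^n$.

Let $\mathcal N_w=\langle L_w|L_w\rangle=\langle R_w|R_w\rangle$. The half string without zeros contributes $1$ to $\mathcal N_w$. A half string with a given word is determined by the positions of its zeros. Therefore

$$1\le \mathcal N_w\le(1+\epsilon^2)^n.$$

The nonzero eigenvalues of the reduced density matrix satisfy

$$p_w=\frac{\mathcal N_w^2}{\sum_{w'}\mathcal N_{w'}^2}\le\frac{(1+\epsilon^2)^{2n}}{(d-1)^n}.$$

The theorem follows from $S_n\ge-\log_2\max_wp_w$. ∎

## 6. Summary and Open Problems

The table lists unique ground states of nearest-neighbor FF chains. The first two rows are from [1].

| Chain | $d$ | $N$ | $\chi_n$ |
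|---|---|---|---|
| Motzkin | $3$ | $2n$ | $n+1$ |
| Mirror symmetric | $4$ | $2n$ | $2^{n+1}-1$ |
| Mirror symmetric with sources | $\ge3$ | $2n$ | $(d-1)^n$ |
| Folded matrix product | $\ge3$ | $2n+1$ | $D_n$, the maximum |

Several questions remain.

1. What is the largest entropy? Let $\epsilon\to0$ in Theorem 2 and use Theorem 1(a). For $N=2n$, the supremum of $S_n$ then lies between $n\log_2(d-1)$ and $\log_2D_n$. For spin 1 these rates are $1$ and about $1.39$ bits per site. We have not closed this interval.
2. What is the exact maximum of $\chi_n$ when $N=2n$?
3. Can a FF spin-1 chain that is translation invariant, apart from boundary terms, have a unique ground state of exponential Schmidt rank?
4. Is the extremal rank compatible with an inverse polynomial gap? We prove no lower bound on the gap of either model.

## 7. Supplementary Material: Proof of Lemma 3

We first reduce the lemma to finitely many matrix identities, and then solve them separately for odd and even $d$. Inner products are linear in the second argument. A family of $d$ vectors is a *circuit* if it has rank $d-1$ and its linear relation has no zero coefficient.

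### 7.1 A construction of period four

Suppose we are given $k\times k$ matrices $x_i(q)$ that depend linearly on $q\in\mathbb C^d$, unitary $k\times k$ matrices $y_j,\hat y_j$, unitary $d\times d$ matrices $W_j$, and vectors $p,p'\in\mathbb C^d$. The indices $i$ and $j$ each take $d$ values. Assume the following.

- **(A)** $\sum_ix_i(q')^\dagger x_i(q)=\sum_ix_i(q)x_i(q')^\dagger=\langle q',q\rangle\,\mathbb I$ for all $q,q'$.
- **(B)** $y_j\,x_i(q)\,\hat y_j=x_i(W_jq)$ for all $i,j,q$.
- **(C)** $\langle p',W_jp\rangle=0$ for all $j$, and both $\{W_jp\}_j$ and $\{W_j^\dagger p'\}_j$ are circuits.

Replacing $q$ by $W_j^\dagger q$ in (B) and taking adjoints gives

$$\hat y_j\,x_i(q)^\dagger y_j=x_i(W_j^\dagger q)^\dagger.\tag{5}$$

Let $\sum_jw_jW_jp=0$ and $\sum_jw_j'W_j^\dagger p'=0$ be the two relations. Define

$$z_i^{(t)}=x_i(p),\quad c_i^{(t)}y_i,\quad x_i(p')^\dagger,\quad c_i^{(t)}\hat y_i\qquad\text{for }t\equiv0,1,2,3\pmod4,$$

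respectively. The nonzero scalars are fixed by $c_i^{(1)}=1$ and

$$c_i^{(t+1)}c_i^{(t-1)}=\begin{cases}w_i,&t\equiv0,\\ \overline{w_i'},&t\equiv2.\end{cases}$$

*Verification of (Z1).* For odd $t$ the matrices are invertible. For even $t$, (A) gives $\sum_iz_i^\dagger z_i=\sum_iz_iz_i^\dagger=c\,\mathbb I$ with $c>0$. Let $\Pi$ and $\Pi'$ project onto $E$ and $\sum_iz_iE$. Then

$$c\operatorname{Tr}\Pi=\sum_i\operatorname{Tr}(\Pi'z_i\Pi z_i^\dagger)\le\sum_i\operatorname{Tr}(\Pi'z_iz_i^\dagger)=c\operatorname{Tr}\Pi'.$$

*Verification of (Z2).* Up to nonzero scalars and the names of the indices, the sums for $t\equiv0,1,2,3$ are

$$\begin{aligned}
\sum_jw_j\,y_jx_i(p)\hat y_j&=x_i\Big(\sum_jw_jW_jp\Big)=0,\\
\sum_ix_i(p')^\dagger y_jx_i(p)&=\langle p',W_jp\rangle\,\hat y_j^{-1}=0,\\
\sum_j\overline{w_j'}\,\hat y_jx_i(p')^\dagger y_j&=x_i\Big(\sum_jw_j'W_j^\dagger p'\Big)^\dagger=0,\\
\sum_ix_i(p)\hat y_jx_i(p')^\dagger&=\langle p',W_jp\rangle\,y_j^{-1}=0.
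\end{aligned}$$

*Verification of (Z3).* By (A), the block matrices $[x_i(e_\gamma)]_{i,\gamma}$ and $[x_i(e_\gamma)^\dagger]_{i,\gamma}$ are unitary. Hence, for any $q_1,\dots,q_d$, both

$$[x_i(q_j)]_{i,j}\quad\text{and}\quad[x_i(q_j)^\dagger]_{i,j}\tag{6}$$

have rank $k\cdot\dim\operatorname{span}(q_j)$. Up to nonzero scalars depending on $j$, the blocks of $\Theta_t$ are as follows, by (B) and Eq. (5).

| $t \bmod 4$ | (row, column) | block |
|---|---|---|
| $0$ | $(i,j)$ | $y_jx_i(p)=x_i(W_jp)\,\hat y_j^{-1}$ |
| $1$ | $(j,i)$ | $x_i(p')^\dagger y_j=\hat y_j^{-1}\,x_i(W_j^\dagger p')^\dagger$ |
| $2$ | $(i,j)$ | $\hat y_jx_i(p')^\dagger=x_i(W_j^\dagger p')^\dagger\,y_j^{-1}$ |
| $3$ | $(j,i)$ | $x_i(p)\hat y_j=y_j^{-1}\,x_i(W_jp)$ |

So, up to an invertible block diagonal factor, $\Theta_t$ is one of the matrices (6) or its adjoint. By (C) its rank is $(d-1)k$.

*A criterion for (Z4).* Let $\omega=e^{2\pi i/k}$, $X|m\rangle=|m+1\rangle$ and $Z|m\rangle=\omega^m|m\rangle$, for $m\in\mathbb Z_k$. Suppose the $z_i$ are nonzero multiples of the matrices $X^bZ^c$, where $(b,c)$ runs over a $d$-element set $\mathcal U\subset\mathbb Z_k^2$. Then (Z4) holds provided that

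- **(D)** the differences of elements of $\mathcal U$ generate $\mathbb Z_k^2$, and no nonzero translation preserves $\mathcal U$.

Indeed, the $X^bZ^c$ form a basis of $M_k$ consisting of invertible matrices. The first condition puts $X$ and $Z$ in the algebra generated by the $z_1^{-1}z_i$. If $\operatorname{span}(z_i)B\subseteq\operatorname{span}(z_i)$, then every $(b,c)$ occurring in the expansion of $B$ satisfies $\mathcal U+(b,c)=\mathcal U$. So $B$ is scalar by the second condition.

It remains to give data satisfying (A)–(C), to check (D) for $y$ and $\hat y$, and to check (Z5) for $x_i(p)$.

### 7.2 Odd $d$

Take $k=d$, so that $k^2\ge 2d-1$. Let all indices run over $\mathbb Z_d$, and put

$$x_i(q)=\sum_\gamma q_\gamma\,|2i+\gamma\rangle\langle i+\gamma| .$$

Property (A) holds because $i\mapsto i+\gamma$ and $i\mapsto2i+\gamma$ are both bijections of $\mathbb Z_d$. Define

$$(y_0,\hat y_0,W_0)=(Z^{-1},Z^2,Z),\qquad(y_j,\hat y_j,W_j)=(X^j,X^{-j},X^j)\quad(j\neq0).$$

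Property (B) holds for $j\ne0$ by shifting $\gamma$. For $j=0$ it holds because $\omega^{-(2i+\gamma)}\omega^{2(i+\gamma)}=\omega^\gamma$.

Let $\tau=e^{-2\pi i/d^2}$, so that $\tau^{-d}=\omega$. With the convention $e_d=e_0$, put

$$p=e_0-\tau e_1,\qquad p'=\sum_{\gamma=1}^d\tau^\gamma e_\gamma .$$

*Property (C).* We have $W_0p=e_0-\omega\tau e_1$, and $W_jp=e_j-\tau e_{j+1}$ for $1\le j\le d-1$. All of these are orthogonal to $p'$. Their supports are the edges of a $d$-cycle. Any $d-1$ of them are supported on the edges of a path and are therefore independent. So they form a circuit.

For the vectors $W_j^\dagger p'$, with $0\le j\le d-1$, divide coordinate $\gamma\in\{1,\dots,d\}$ by $\tau^\gamma$ and divide the $j$-th vector by $\tau^j$. For $j=0$ the result is the function $\omega^{-\gamma}$. For $j=d-m$, with $1\le m\le d-1$, it is the step function

$$s_m(\gamma)=\begin{cases}1,&\gamma\le m,\\ \omega,&\gamma>m.\end{cases}$$

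The $s_m$ jump at different places, so they are independent. Moreover,

$$\omega^{-\gamma}=-\sum_{m=1}^{d-1}\omega^{-m-1}s_m(\gamma),$$

since both sides equal $\omega^{-1}$ at $\gamma=1$ and have the same jumps. No coefficient vanishes, so this family is also a circuit.

*Property (D).* The two sets are $\{(j,0):j\ne0\}\cup\{(0,c)\}$, with $c=-1$ for $y$ and $c=2$ for $\hat y$. The differences include $(1,0)$ and $(-1,c)$. Since $c$ is a unit, they generate $\mathbb Z_d^2$.

The horizontal axis is the only horizontal line containing more than one point of the set. So a translation preserving the set is horizontal. It must then fix $(0,c)$, so it is zero.

*Property (Z5).* Here

$$x_i(p)=|2i\rangle\langle i|-\tau|2i+1\rangle\langle i+1|.$$

Suppose $x_i(p)B=B'x_i(p)$ for all $i$. Then $B'$ preserves the range of each $x_i(p)$, and $B^\dagger$ preserves the range of each $x_i(p)^\dagger$. Since $d$ is odd, both $B'$ and $B^\dagger$ preserve all the planes $\operatorname{span}(e_m,e_{m+1})$. Intersecting consecutive planes shows that both are diagonal.

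Their diagonal entries satisfy $B'_{2i}=B_i$ and $B'_{2i+1}=B_{i+1}=B'_{2i+2}$. As $2i+1$ runs over all of $\mathbb Z_d$, the matrix $B'$ is scalar. Hence so is $B$.

### 7.3 Even $d$

Take $k=d/2+1$. Then $3\le k\le d$ and $k^2-(2d-1)=(d/2-1)^2+1>0$. List the matrices

$$X,\ \dots,\ X^{k-1},\ Z,\ \dots,\ Z^{k-1}$$

as $V_1,\dots,V_d$, and put $x_i(q)=q_iV_i$. Property (A) is immediate.

Let $b\mapsto b^+$ be the cyclic permutation $1\to2\to\cdots\to k-1\to1$. Let $j$ run over the $d$ pairs in

$$\mathcal U=\{(b,b),\ (b,b^+):1\le b\le k-1\}.$$

For $j=(b,c)$, put $y_j=X^bZ^c$ and $\hat y_j=y_j^{-1}$. Conjugation by $y_j$ multiplies $X^a$ by $\omega^{ac}$ and $Z^a$ by $\omega^{-ab}$. So (B) holds, with $W_j$ the diagonal matrix of these phases.

Write $\mathbb C^d=\mathbb C^{k-1}\oplus\mathbb C^{k-1}$, and let $\mathbf 1$ be the all-ones vector. Put $p=(\mathbf 1,\mathbf 1)$ and $p'=(\mathbf 1,-\mathbf 1)$.

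*Property (C).* Since $b$ and $c$ are nonzero modulo $k$,

$$\langle p',W_jp\rangle=\sum_{a=1}^{k-1}\omega^{ac}-\sum_{a=1}^{k-1}\omega^{-ab}=(-1)-(-1)=0 .$$

The Vandermonde matrix $\Omega=(\omega^{ac})_{1\le a,c\le k-1}$ is invertible, and

$$W_jp=(\Omega e_c,\ \overline\Omega e_b),\qquad W_j^\dagger p'=(\overline\Omega e_c,\ -\Omega e_b).$$

So it suffices that the vectors $(e_c,e_b)$, for $(b,c)\in\mathcal U$, form a circuit. They are the incidence vectors of the edges of a single bipartite cycle of length $d$. A combination of them vanishes exactly when adjacent edges have opposite coefficients. This leaves one relation up to scale, with coefficients $\pm1$.

*Property (D).* The set $\mathcal U$ contains $(1,1)$, $(1,2)$ and $(2,2)$, so its differences generate $\mathbb Z_k^2$. Each of its coordinate projections is $\mathbb Z_k\setminus\{0\}$, which no nonzero translation preserves. The same holds for $-\mathcal U$, the set belonging to $\hat y$.

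*Property (Z5).* If $V_iB=B'V_i$ for all $i$, then $B$ commutes with every $V_{i'}^{-1}V_i$. Since $k\ge3$, these include $X$ and $Z$. So $B$ is scalar.

This completes the proof of Lemma 3. ∎
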